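# The Optimal Speedup of Cluster-Based SGD against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attiya and Schiller gave asynchronous stochastic gradient descent (SGD) algorithms for the *cluster-based* model, with speedup $n-f$ when $f$ of the $n$ processes may crash. Their adversary fixes the schedule in advance. This paper determines the optimal speedup when the adversary sees the samples, for every division of the processes into clusters and every $f$. Gradients have bounded variance, and the cost is the number $T$ of gradients computed by each process.

The speedup is an explicit function $B$ of $f$ and the cluster sizes. For sufficiently large $T$, the optimal error is $\Theta(1/(BT))$ for smooth strongly convex functions, and $\Theta(1/\sqrt{BT})$ for smooth non-convex functions in high dimension. The lower bounds hold for all algorithms that tolerate $f$ crashes, even with unlimited communication. The matching algorithms access shared memory only by reads and writes, and assume that a gradient can be computed and written in one step.

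In message-passing systems $B=n/(f+1)$, so linear resilience leaves only a constant speedup. With equal clusters and $f=n/3$, the speedup is of the order of the size of one cluster. With one cluster of $f+1$ processes and $f$ singleton clusters, it is $\Theta(\sqrt n)$.

## 1 Introduction

Stochastic optimization seeks a minimum, or a stationary point, of a *cost function* $Q:\mathbb R^d\to\mathbb R$, given noisy estimates of its gradient. The usual baseline is *mini-batch SGD*, which averages $b$ estimates in each of $T$ iterations. Its error is $O(1/(bT))$ when $Q$ is strongly convex and $O(1/\sqrt{bT})$ when $Q$ is only smooth [9, 14]. We say that a distributed algorithm has *speedup* $b$ if it attains these rates with $T$ gradients per process.

In the *cluster-based model* [20], the processes are divided into clusters. Each cluster has a shared memory, and any two processes can exchange messages. Attiya and Schiller [8] gave asynchronous algorithms for this model that tolerate $f$ crashes and have speedup $n-f$, regardless of the number of clusters. Their non-convex algorithm assumes that the system cannot be partitioned.

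Their analysis uses a *weak* adversary, whose schedule does not depend on the samples. This excludes, for example, systems in which unusual samples take longer to process. The restriction matters for their strongly convex algorithm, which averages the first $n-f$ updates of each iteration. Take $Q(x)=x^2/2$ with noise $\pm\sigma$, and always deliver first the updates with the smallest noise values. The averaged noise then has a fixed negative mean, and the iterates do not converge to the minimum.

This paper asks how much speedup *any* algorithm can keep against an *adaptive* adversary. For a set $A$ of processes, let $a_c$ be the number of its members in cluster $c$. The answer is

$$
B=\min_{|A|\ge n-f}\ \sum_c a_c\,\min\Big\{1,\ \frac{a_c}{|A|-(n-f)+1}\Big\}.
$$

*The first main result* (Theorems 4 and 5) is that, for gradients of bounded variance, no algorithm tolerating $f$ crashes has speedup above $O(B)$. This holds for one-dimensional quadratics, and for smooth non-convex functions in dimension $O(nT\log(nT))$. The algorithm may use unlimited communication, shared randomness and arbitrary objects inside the clusters. With probability one, the adversary crashes no process. It only delays a cluster that has drawn a rare sample, and the other clusters cannot wait for it.

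*The second main result* (Theorems 1 and 2) is that speedup $\Omega(B)$ is attainable for every layout and every $f$, once $T$ is large enough. The bounds then match up to absolute constants (Corollary 1). The outputs of different processes are close in the strongly convex case. In the non-convex case they can be made equal, provided that the system cannot be partitioned.

The algorithms run many independent copies of mini-batch SGD, each of which may be blocked by crashes. The key step (Lemma 3) assigns processes to copies of batch size $\Omega(B)$, so that any crash pattern blocking too many copies would contradict the minimality of $B$.

| Layout | Speedup in [8] (weak adversary) | Optimal speedup (adaptive adversary) |
|---|---|---|
| One cluster | $n-f$ | $\Theta(n-f)$ |
| Singleton clusters | $n-f$ | $\Theta(n/(f+1))$ |
| Clusters of size $s$, with $f=n/3$ | $\Theta(n)$ | $\Theta(s)$ |
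| A cluster of size $f+1$, and $f$ singletons | $\Theta(n)$ | $\Theta(\sqrt n)$ |

In the third row, adding clusters gains at most a constant factor. In the fourth, the large cluster holds a majority and can never crash entirely, yet most of the speedup is lost.

These results count gradient computations. The algorithms also take many shared-memory steps that compute no gradient, and we do not claim that their running time is optimal. As in [8], a step consists of a local computation together with one event. If the adversary can intervene between the two, the optimal speedup is $\Theta(n/(f+1))$ for every layout (Corollary 2).

## 2 Related Work

The closest work is [8]. Its impossibility result concerns agreement among the outputs when the system partitions, and does not limit the speedup. Our lower bounds concern the accuracy of a single output, and apply also when the system cannot be partitioned. The optimal resilience of registers and consensus in such systems was determined in [7, 15].

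Alistarh, De Sa and Konstantinov [3] study shared-memory SGD against an adaptive adversary with bounded delays. Their lower bound is for SGD with a fixed learning rate. Rates that do not depend on the maximal delay appear in [17, 18]. Without bounded gradients, the analysis of [18] assumes that the delays are independent of the data. Dahan et al. [12] handle data-dependent delays when the stochastic gradients are bounded. Lower bounds for parallel methods [21, 22] use communication patterns or computation speeds that do not depend on the samples.

The ratio $n/(f+1)$ is known from *Byzantine* optimization [2, 13, 16]. In particular, Farhadkhani et al. [13] prove a lower bound with this ratio for synchronous systems in which $f$ workers hold corrupted data. For singleton clusters, Theorem 4 is an analogue of their bound, with delays in place of corruption, and it uses a standard two-point argument. We know of no earlier bound on the speedup in terms of the cluster sizes.

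Hiding the outcomes of coin flips is a classical strategy in lower bounds for randomized consensus [5, 6]. Our non-convex instance is a variant of the randomly rotated chain of Carmon et al. [10], whose links are revealed by rare samples as in Arjevani et al. [4]. The algorithms use the probabilistic writes of Chor, Israeli and Li [11], the majority-ball rule of Nemirovski and Yudin [19], and the validation phase of Ghadimi and Lan [14].

## 3 Preliminaries

### 3.1 Model of Computation

The processes $1,\dots,n$ are divided into clusters $P_1,\dots,P_m$, of sizes $s_1,\dots,s_m$. We call this the *layout*. Only the members of a cluster can access its memory. At most $f$ processes crash, where $1\le f<n$. The system is *non-partitionable* if any two sets of $n-f$ processes contain members of a common cluster. The condition $f\le f^*$ of [8] implies this.

In a *step*, a process computes locally, possibly flipping coins and computing at most one stochastic gradient. In the same step it may perform one event: a shared-memory operation or the sending of messages. Producing an output is a separate step, after which the process may continue to take steps.

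An *adaptive adversary* knows the instance and the execution so far, including past samples and coin flips. It chooses which messages are delivered and which process takes the next step. A process is *nonfaulty* if it takes infinitely many steps. The adversary must leave at least $n-f$ processes nonfaulty, and must eventually deliver all messages between them.

### 3.2 Stochastic Gradient Descent

An *instance* consists of a loss $\ell(x,z)$ and a distribution $\mathcal D$. Its cost function is $Q(x)=\mathbb E_{z\sim\mathcal D}\,\ell(x,z)$. Processes access the instance through an oracle which, given $x$, draws a fresh $z$ and returns $\nabla\ell(x,z)$. We assume that $Q$ is $L$-smooth, that is, $\nabla Q$ is $L$-Lipschitz, and that

$$
\mathbb E\,\nabla\ell(x,z)=\nabla Q(x),\qquad \mathbb E\,\|\nabla\ell(x,z)-\nabla Q(x)\|^2\le\sigma^2 .
$$

Norms are Euclidean, and the initial point is $x_1=0$. There are two classes of instances.

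- **Strongly convex:** $Q$ is $\mu$-strongly convex, and its minimizer satisfies $\|x^*\|\le D$. Here $\mathrm{err}(x)=\|x-x^*\|^2$.
- **Non-convex:** $Q(0)-\inf Q\le\Delta$. Here $\mathrm{err}(x)=\|\nabla Q(x)\|^2$.

An algorithm knows the layout, $f$, $d$ and the positive parameters of the class. It has *budget* $T$ if each process calls the oracle at most $T$ times, whatever the answers. Every nonfaulty process $i$ must output a point $x^i$ with probability one.

The *error* of an algorithm is the supremum of $\mathbb E\,\mathrm{err}(x^i)$ over instances, adversaries and processes. A missing output contributes zero. This measures *external convergence* in the terminology of [8], while *internal convergence* bounds $\mathbb E\|x^i-x^j\|^2$. Asymptotic notation in the formal statements hides only absolute constants.

### 3.3 The Speedup of a Layout

**Definition 1.** For $A\subseteq[n]$ with $|A|\ge n-f$, let $a_c=|A\cap P_c|$ and $g=|A|-(n-f)+1$. Define

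$$
\beta(A)=\sum_c a_c\min\{1,a_c/g\},\qquad B=\min_A\beta(A).
$$

An adversary that runs only $A$ can suspend fewer than $g$ of its members and still force an output. Hiding a sample drawn in cluster $c$ uses a fraction $\min\{1,a_c/g\}$ of this allowance. The sum $\beta(A)$ adds these fractions over the members of $A$.

The ratio $|A|/g$ is smallest when $A=[n]$, so $\beta(A)\ge|A|/g\ge n/(f+1)$. A set of size $n-f$ has $\beta(A)=n-f$. Hence

$$
1\le \frac{n}{f+1}\le B\le n-f .
$$

Singleton clusters give $B=n/(f+1)$, and a single cluster gives $B=n-f$.

**Example 1.** If all clusters have size $s$, then $B=\Theta\big(1+(n-f)s/(s+f)\big)$. Indeed, by Cauchy–Schwarz,

$$
\beta(A)\ge\sum_c\frac{a_c^2}{a_c+g}\ge\frac{|A|}{1+mg/|A|}\ge\frac{(n-f)s}{s+f+1}.
$$

If $f\le n/2$, then $\beta([n])\le4(n-f)s/(s+f)$. Otherwise, a set of $2(n-f)$ processes spread evenly over the clusters has $\beta(A)\le2\lceil2(n-f)/m\rceil\le2+8(n-f)s/(s+f)$.

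**Example 2.** Consider one cluster of size $f+1$ and $f$ singletons. Suppose $A$ contains $a$ members of the cluster and $u$ singletons. Then $g=a+u-f\le a$ and $\beta(A)=a+u/g$. If $a\le f$, this is at least $a+f/a\ge2\sqrt f$. If $a=f+1$, it is again at least $2\sqrt f$. Taking $a=\lceil\sqrt f\rceil$ and $u=f$ shows that $2\sqrt f\le B\le2\sqrt f+1$.

## 4 Strongly-Convex Cost Functions

Both algorithms replicate a sequential *base method* with batch size $b$. In iteration $t\le T$, a base method chooses a point $x_t$ as a function of its earlier batches. It then receives a batch of $b$ independent *entries*. An entry is a stochastic gradient at $x_t$, together with an independent uniform number in $[0,1]$. The *result* of the method is a point $X$, possibly with additional data.

If $m>2(n-f)$, no replication is needed. Taking one process from each of $2(n-f)$ clusters shows that $B<2$. Each process then runs the base method alone, with $b=1$. Its samples can be drawn in advance, so its error is at most $\mathbb E\,\mathrm{err}(X)$.

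If $m\le2(n-f)$, we use the *replication* algorithm of Section 6. It has budget $T$ and runs at most $n/b$ copies of the base method, called *jobs*, with batch size $b\ge B/76$. It comes with a fixed family of *certificates*, each a nonempty set of jobs with positive weights. For every adversary, there are independent *ideal results*, one for each job and each distributed as the result of the base method, such that the following hold.

- **Termination:** With probability one, every nonfaulty process obtains results for all the jobs of some certificate.
- **Fidelity:** Except with probability $1/(nT^3)$, all results obtained by all processes are the ideal ones.
- **Robustness:** Let $M$ be the least $u\ge0$ such that, in every certificate, the jobs whose ideal results have error at most $u$ carry more than half of the weight. Then $\mathbb E M\le260\,\mathbb E\,\mathrm{err}(X)$.

The adversary can choose which certificate a process obtains. Robustness covers all its choices at once.

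For strongly convex functions, let $\kappa=L/\mu$. The base method is mini-batch SGD with learning rate $\eta_t=2/(\mu(t+2\kappa))$, and its result is $X=x_{T+1}$. The following bound is standard and is proved in Appendix A.1.

**Lemma 1.** $\mathbb E\|X-x^*\|^2\le 4\sigma^2/(\mu^2bT)+4\kappa^2D^2/T^2$.

Given the results $X_j$ of a certificate, a process finds a smallest closed ball that is centered at one of them and contains more than half of the weight. It outputs the projection of the center onto $\{x:\|x\|\le D\}$.

**Theorem 1.** *For every layout, every $f$ and every $T\ge1$, there is a read/write algorithm with budget $T$ whose error on strongly convex instances is*

$$
O\Big(\frac{\sigma^2}{\mu^2BT}+\frac{L^2D^2}{\mu^2T^2}\Big).
$$

*The same bound holds for internal convergence.*

*Proof.* If $m>2(n-f)$, the error bound follows from Lemma 1. Otherwise, suppose first that all results are ideal.

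In any certificate, more than half of the weight lies within distance $\sqrt M$ of $x^*$. A ball of radius $2\sqrt M$ around one of these results contains all of them, so the chosen ball has radius at most $2\sqrt M$. The chosen ball also contains one of these results, since two majorities intersect. Its center is therefore within $3\sqrt M$ of $x^*$, and the projection does not increase this distance.

In every execution, the output is within $2D$ of $x^*$. Thus the error is at most $9\,\mathbb EM+4D^2/(nT^3)$. Robustness and Lemma 1 give the bound.

Internal convergence follows from $\|x^i-x^j\|^2\le2\,\mathrm{err}(x^i)+2\,\mathrm{err}(x^j)$. ∎

## 5 Non-Convex Cost Functions

Good results need not be close to each other when $Q$ is non-convex, so each job also estimates the quality of its result.

Let $T\ge2$ and $T'=\lfloor T/2\rfloor$. The base method runs $T'$ iterations of mini-batch SGD with learning rate

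$$
\eta=\min\Big\{\frac1L,\ \sqrt{\frac{b\Delta}{L\sigma^2T'}}\Big\}.
$$

It sets $X=x_\tau$, where $\tau$ is uniform in $[T']$ and is determined by the random number of the first entry. The remaining iterations query $X$. Let $V$ be the norm of the average of their gradients. The result is $(X,V)$. The next lemma is also proved in Appendix A.1.

**Lemma 2.** *The result satisfies*

$$
\mathbb E\|\nabla Q(X)\|^2\le3\sigma\sqrt{\frac{L\Delta}{bT'}}+\frac{2L\Delta}{T'},\qquad
\mathbb E\big(V-\|\nabla Q(X)\|\big)^2\le\frac{\sigma^2}{bT'},\qquad
\mathbb E\|X\|^2\le\frac{2T\Delta}{L}.
$$

Given the results of a certificate, a process selects a job $j$ with the smallest $V_j$. It outputs $X_j$ if $\|X_j\|^2\le2nT^2\Delta/L$, and outputs $0$ otherwise.

**Theorem 2.** *For every layout, every $f$ and every $T\ge2$, there is a read/write algorithm with budget $T$ whose error on non-convex instances is*

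$$
O\Big(\sigma\sqrt{\frac{L\Delta}{BT}}+\frac{L\Delta}{T}+\frac{n\sigma^2}{B^2T}\Big).
$$

*In a non-partitionable system, all outputs can also be made equal.*

*Proof.* If $m>2(n-f)$, use Lemma 2. Otherwise, let $\Gamma$ be the maximum of $\big|V_j-\|\nabla Q(X_j)\|\big|$ over all ideal results. Summing over the jobs gives $\mathbb E\Gamma^2\le n\sigma^2/(b^2T')$.

Suppose all results are ideal. Every certificate contains a job with $\|\nabla Q(X_j)\|\le\sqrt M$. Hence the selected point has gradient norm at most $\sqrt M+2\Gamma$.

By Lemma 2 and Markov's inequality, the probability that some ideal result violates the norm bound is at most $1/T$. In that event a process may output $0$, whose error is at most $2L\Delta$ by smoothness.

In every execution, smoothness and the norm bound limit the error of an output to $4L\Delta+4nT^2L\Delta\le8nT^2L\Delta$. Therefore,

$$
\mathbb E\max_i\mathrm{err}(x^i)\le2\,\mathbb EM+8\,\mathbb E\Gamma^2+\frac{2L\Delta}{T}+\frac{8nT^2L\Delta}{nT^3}. \tag{1}
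$$

Robustness and Lemma 2 give the stated bound.

A non-partitionable system has $m<2(n-f)$, so (1) applies. In such a system, reads, writes and messages suffice to implement atomic single-writer registers shared by all processes. They also suffice for binary consensus that terminates with probability one against an adaptive adversary [15, 7]. Each process publishes its tentative output in a register. The processes then agree, bit by bit, on the identifier of a process that has published, and adopt its point. This uses no gradients. It preserves the error bound because (1) bounds the worst tentative output. ∎

## 6 Cluster-Based Replication

Throughout this section, $m\le2(n-f)$.

### 6.1 Jobs and Certificates

Each cluster $c$ gets an ordered list of jobs and a *quota* $r_c$. The quota is the number of entries that the cluster supplies to one job in one iteration. There are two kinds of jobs.

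A *pool* is a cluster with $\lfloor s_c/b\rfloor$ jobs of its own and quota $b$. Let $\nu$ be the number of pools. If $\nu\ge1$, a *pool certificate* is a set of exactly $k^*$ pool jobs, all of weight one, whose intersection with each pool's list is a prefix of that list.

A *team* is a set of clusters that share a single job, each with quota $\lceil s_c/2\rceil$. The weight $v_j$ of team $j$ is the size of its smallest cluster. Let $W=\sum_jv_j$. A *team certificate* is a nonempty set of team jobs of total weight at least $W/2$.

The parameters are chosen as follows.

- If $B\le38$, let $b=1$, make every cluster a pool, and let $k^*=n-f$.
- If $B>38$, let $b=\lceil B/38\rceil-1$, so that $38b<B$. The pools are the clusters of size at least $4b$, and $k^*=\nu$. Scan the other clusters in non-increasing order of size, and close a team as soon as it has at least $2b$ processes. The last, incomplete group gets no job.

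In both cases $b\ge B/76$ and $\nu\le2k^*$, and there are at most $n/b$ jobs. Every group has fewer than $6b$ processes, and the quotas in a team sum to at least $b$.

Given a set $N$ of processes, let $n_c=|N\cap P_c|$. The $k$-th job of pool $c$ is *live* if $n_c\ge kb$. A team job is *live* if $n_c\ge r_c$ for every cluster of the team.

**Lemma 3.** *If $|N|\ge n-f$, then some certificate consists of live jobs.*

*Proof.* If $B\le38$, there are $|N|\ge k^*$ live jobs, and they form prefixes. So let $B>38$, and suppose that no certificate is live.

We first count the members of $N$ in pools. If $\nu\ge1$, then $\sum_c\lfloor n_c/b\rfloor<\nu$, where the sum is over pools. Hence the pools contain at most $2b\nu$ members of $N$. This also holds when $\nu=0$.

Next, let $\varphi$ be the number of processes that are neither in a pool nor in $N$. The teams that are not live have total weight at least $W/2$. Each such team $j$ has a cluster with more than $s_c/2\ge v_j/2$ members outside $N$. Hence $\varphi\ge W/4$.

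Let $A$ consist of $4b$ processes from each pool and all processes outside the pools. Then $|A|-|N|\ge2b\nu+\varphi$. So $|A|\ge n-f$ and

$$
g\ge2b\nu+W/4+1 .
$$

The pools contribute at most $\nu(4b)^2/g\le8b$ to $\beta(A)$. The first group of the scan contributes at most $6b$. All clusters in the group that follows team $j$ have size at most $v_j$, so that group contributes at most $6b\,v_j/g$. Altogether,

$$
\beta(A)\le8b+6b+6bW/g\le38b<B,
$$

which contradicts the definition of $B$. ∎

**Lemma 4.** *If the jobs have independent results distributed as $X$, then $\mathbb EM\le260\,\mathbb E\,\mathrm{err}(X)$.*

*Proof.* Fix $u\ge0$. Call a job *bad* if its error exceeds $u$, and let $\pi=\Pr[\mathrm{err}(X)>u]$. If $M>u$, then bad jobs carry at least half of the weight of some certificate.

For a team certificate, this requires bad teams of total weight at least $W/4$. By Markov's inequality, the probability is at most $4\pi$.

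A pool certificate is determined by $\nu$ prefix lengths that sum to $k^*$. So there are at most $2^{k^*+\nu}\le8^{k^*}$ pool certificates. The probability that one of them has at least $\lceil k^*/2\rceil$ bad jobs is at most

$$
\min\big\{1,\ 8^{k^*}2^{k^*}\pi^{\lceil k^*/2\rceil}\big\}\le\min\big\{1,(256\pi)^{\lceil k^*/2\rceil}\big\}\le256\pi .
$$

Thus $\Pr[M>u]\le260\pi$. Integrating over $u$ proves the lemma. ∎

### 6.2 Collecting Batches in Shared Memory

A cluster must fill its quota without knowing which members are alive. It must also avoid drawing extra samples, since the adversary could then choose which ones are used. For this reason, a process samples and writes only with the small probability $\gamma=1/(n^3T^4)$, following [11].

Each cluster has arrays $\mathit{Grad}_1,\dots,\mathit{Grad}_T$, with one initially empty register per member. A *snapshot* reads an array repeatedly until two consecutive passes agree [1]. Each register is written at most once, so the snapshot terminates and returns the contents of the array at some instant.

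**Algorithm 1.** Replication, for process $i$ in a cluster $c$ with quota $r$.

```
1  repeat forever
2    for t = 1, ..., T
3      S ← snapshot of Grad_t;  e ← number of entries in S;  k ← ⌊e/r⌋ + 1
4      for each list position k' < k that i has not yet reported for t
5        send to all the report ⟨c, k', t, entries of S with tags (k'−1)r+1, ..., k'r⟩
6      if Grad_t[i] is empty, the list has a k-th job, and
           i holds all reports of this job for iterations 1, ..., t−1
7        in one step, with probability γ:
           draw an entry at the job's point x_t and write it to Grad_t[i] with tag e+1
8    if i holds all reports of all jobs of a certificate, obtain their results
```

A process in a cluster without jobs only executes Line 8. In Line 5, missing entries are replaced by zeros and duplicate tags are dropped. A process keeps the first report it receives for each $(c,k,t)$. The batch of a team consists of the first $b$ entries in the reports of its clusters, taken in a fixed order. A process writes to each array at most once, so the budget is $T$.

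**Lemma 5.** *Algorithm 1 satisfies termination.*

*Proof.* Call an execution of Line 7 an *attempt*. With probability one, no process makes infinitely many attempts on the same array. Fix such an execution, and let $N$ be its nonfaulty processes. We show by induction on $t$ that all members of $N$ receive all reports of live jobs for iteration $t$.

Consider a live job in position $k$ of the list of cluster $c$. Suppose that the number of entries in $\mathit{Grad}_t$ stabilizes at $e<kr_c$. The job in position $\lfloor e/r_c\rfloor+1\le k$ is also live, so its earlier reports reach all of $N$. Since $n_c\ge kr_c>e$, some nonfaulty member of the cluster never writes to $\mathit{Grad}_t$. This member makes infinitely many attempts on the array, a contradiction.

Hence the array reaches $kr_c$ entries, and a nonfaulty member sends the report. Lemma 3 completes the proof. ∎

**Lemma 6.** *There are independent ideal results for which Algorithm 1 satisfies fidelity.*

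*Proof.* Draw in advance a table with an independent sample and random number in each cell $(c,t,j)$. Let the $j$-th write to $\mathit{Grad}_t$ in cluster $c$ use this cell. The cell is determined before the step and has not been used before. Hence the distribution of the execution is unchanged.

Assign the cells with $(k-1)r_c<j\le kr_c$ to the $k$-th job of cluster $c$. The ideal result of a job is the result of the base method on its cells. It is defined whether or not the job finishes. Different jobs have disjoint cells, so the ideal results are independent and have the required distribution.

An attempt is *stale* if another process wrote to the array after the preceding snapshot began. Staleness is determined before the coin of the attempt is flipped. There are at most $nT$ writes, and each makes at most one attempt of each other process stale. So the probability that some stale attempt succeeds is at most $n^2T\gamma=1/(nT^3)$.

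Suppose that no stale attempt succeeds. Then every writer has seen all earlier writes to the array, and the $j$-th write has tag $j$. A snapshot with $e$ entries therefore contains exactly the tags $1,\dots,e$. By induction on $t$, every entry is computed at the ideal point of its job, and every report is ideal. ∎

Lemmas 4, 5 and 6 give the result of this section.

**Theorem 3.** *If $m\le2(n-f)$, then Algorithm 1 has budget $T$, runs at most $n/b$ jobs with batch size $b\ge B/76$, and satisfies termination, fidelity and robustness.*

## 7 Impossibility of Speedup beyond $B$

Fix an algorithm with budget $T$. It may use shared coins, and arbitrary shared objects inside each cluster. In the hard instances, $z\in\{0,1\}$ and $\Pr[z=1]=p$. A sample with $z=1$ is *rare*. We draw in advance all coins and the $T$ samples of each process.

**The Adversary.** Fix a set $A$ with $\beta(A)=B$. Let $c_0$ be a cluster with the smallest positive $a_c$, and fix a process $i_0\in A\cap P_{c_0}$. Set $w_{c_0}=1$, and $w_c=\min\{1,a_c/g\}$ for the other clusters.

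The execution is divided into phases $0,1,2,\dots$ At the start of a phase, no cluster is frozen.

- The members of $A$ in unfrozen clusters take steps in round-robin order. Messages among them are delivered at once, and all other messages wait.
- Right after a step that draws a rare sample, the cluster of that process is *frozen*. Messages sent in this step also wait.
- When the frozen clusters have total weight at least one, they are all released and the next phase begins.

Once $i_0$ outputs, the adversary runs all $n$ processes and delivers all messages. Let $J$ be the phase in which $i_0$ outputs.

**Lemma 7.** *The following hold.*

1. *The adversary is legal, and with probability one no process crashes.*
2. $\mathbb EJ\le2pBT$.
3. *Fix the coins and samples. Up to the output of $i_0$, the schedule, query points and outputs of a phase are determined by the configuration at its start and by the answers to its calls with $z=0$.*

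*Proof.* While the frozen weight is below one, cluster $c_0$ is not frozen and the frozen clusters contain fewer than $g$ members of $A$. So at least $n-f$ processes are running, including $i_0$.

There are at most $nT$ oracle calls. Hence, if $i_0$ never outputs, the running set is eventually fixed, and the execution is legal with $i_0$ nonfaulty. By termination, this has probability zero. This proves the first claim.

Since $|A|\ge g$, we have $\sum_c\min\{1,a_c/g\}\ge1$, and therefore $B\ge a_{c_0}$. Thus $\sum_ca_cw_c\le2B$. Charge $w_c$ for each rare sample among the $a_cT$ samples of $A\cap P_c$. Every completed phase accounts for a charge of at least one, and the expected total charge is at most $2pBT$. This proves the second claim.

The answer to a rare call affects only the state and memory of its cluster, and the messages sent in that step. No running process has access to any of these before the phase ends. This proves the third claim. ∎

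**Strongly Convex Functions.** Here it suffices to keep $i_0$ in phase $0$.

**Theorem 4.** *Every algorithm with budget $T$ has error at least $\min\{\sigma^2/(8\mu^2BT),\ D^2/2\}$ on one-dimensional strongly convex instances.*

*Proof.* Let $p=1/(4BT)$ and $\theta=\min\{\sigma\sqrt p,\mu D\}$. Consider the two losses

$$
\ell_\pm(x,z)=\mu x^2/2\mp\theta zx/p .
$$

Their minimizers are $\pm\theta/\mu$, and their gradient variance is at most $\theta^2/p\le\sigma^2$.

Run the two instances with the same coins and samples. Their answers agree when $z=0$. By Lemma 7, the event $J=0$ is the same in both executions and has probability at least $1/2$. On this event, $i_0$ outputs the same point $x$ in both. Since $(x-\theta/\mu)^2+(x+\theta/\mu)^2\ge2\theta^2/\mu^2$, one of the instances has error at least $\theta^2/(2\mu^2)$. ∎

**Non-Convex Functions.** We use a chain of $K$ hidden directions, of which each phase reveals only one.

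Let $S(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Define

$$
\psi(t)=S(2t-1),\quad \Phi(t)=4S\Big(\frac{t+2}4\Big),\quad \omega(t)=\int_0^{-t}\psi(v)\,dv,\quad \chi(t)=\max\{|t|-\tfrac14,0\}^2 .
$$

For $y\in\mathbb R^K$, set $y_0=1$ and $\Theta_k(y)=1-S\big(16\sum_{l\ge k}\chi(y_l)\big)$. Let

$$
F(y)=\sum_{k=1}^K\big[\omega(y_k)-\psi(y_{k-1})\Phi(y_k)\big],\qquad h(y)=-\sum_{k=1}^K\Theta_k(y)\,\psi(y_{k-1})\Phi(y_k).
$$

The function $h$ isolates the last active link of the chain. Put $F_z=F+(z/p-1)h$.

Let $u_1,\dots,u_K\in\mathbb R^d$ be orthonormal, and let $R=150\sqrt K$. Define

$$
\rho(x)=\frac{x}{\sqrt{1+\|x\|^2/R^2}},\qquad y_k(x)=\langle u_k,\rho(x)\rangle,\qquad \ell(x,z)=F_z(y(x))+\frac{\|x\|^2}{20}.
$$

The cost function is $Q(x)=F(y(x))+\|x\|^2/20$.

For $0\le j<K$, let $\ell_j(x,z)$ be $\ell(x,z)$ with $u_l$ replaced by $0$ for all $l>j+z$. Call $x$ *$j$-safe* if $|y_l(x)|<1/4$ for all $l>j$. The next lemma is proved in Appendix A.2.

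**Lemma 8.** *There is an absolute constant $L_0$ such that the following hold.*

1. *$Q$ is $L_0$-smooth, and $Q(0)-\inf Q\le4K$.*
2. $\|\nabla\ell(x,z)-\nabla Q(x)\|\le62\,|z/p-1|$.
3. *If $y_K(x)<1$, then $\|\nabla Q(x)\|\ge1/4$.*
4. *If $x$ is $j$-safe, then $\nabla\ell(x,z)=\nabla\ell_j(x,z)$.*

**Lemma 9.** *Let $0<p\le1$ and $K=\lceil8pBT\rceil$. In some dimension $d=O(nT\log(nT))$, there are $u_1,\dots,u_K$ such that $\|\nabla Q(x^{i_0})\|\ge1/4$ with probability at least $1/2$.*

*Proof.* Choose the orthonormal vectors uniformly at random. Consider a *truncated* execution with the same coins, samples and adversary, in which the calls of each phase $j<K$ are answered by $\nabla\ell_j$.

Fix the coins and samples. We claim that the configuration at the start of phase $j<K$ of this execution depends only on $u_1,\dots,u_j$. This is clear for $j=0$. If it holds for $j$, then by Lemma 7(3) the schedule, query points and outputs of phase $j$ depend only on $u_1,\dots,u_j$. The rare answers of the phase depend only on $u_1,\dots,u_{j+1}$, so the claim holds for $j+1$.

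List in order the query points that precede the output of $i_0$, followed by this output if it exists. The list has at most $nT+1$ points. Fix a position $r$ and a phase $j<K$. The vectors $u_1,\dots,u_j$ determine whether the $r$-th point belongs to phase $j$, and if so, they determine the point.

Given these vectors, each $u_l$ with $l>j$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. Since $\|\rho(x)\|\le R$, the standard bound on spherical caps shows that the point fails to be $j$-safe with conditional probability at most $2Ke^{-(d-K)/(32R^2)}$.

Each point belongs to one phase. So the probability that some point of a phase $j<K$ is not $j$-safe is at most

$$
2K(nT+1)\,e^{-(d-K)/(32R^2)} .
$$

As $K\le9nT$, this is at most $1/4$ for a suitable $d=O(nT\log(nT))$.

When all these points are safe, Lemma 8(4) shows that the true and truncated executions coincide until $i_0$ outputs or phase $K$ begins. By Lemma 7(2), the true execution has $J\ge K$ with probability at most $1/4$. Hence, with probability at least $1/2$, we have $J<K$ and the output is $J$-safe. Lemma 8(3) then applies. By averaging, some fixed choice of the vectors has the same guarantee. ∎

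**Theorem 5.** *In some dimension $d=O(nT\log(nT))$, every algorithm with budget $T$ has error*

$$
\Omega\Big(\min\Big\{\sigma\sqrt{\frac{L\Delta}{BT}},\ \sigma^2,\ L\Delta\Big\}\Big)
$$

*on non-convex instances. If the noise must have norm at most $\sigma$ with probability one, the bound holds with the first term replaced by $(\sigma L\Delta/(BT))^{2/3}$.*

*Proof.* For $\alpha>0$, consider the loss

$$
\frac{L_0\alpha^2}{L}\,\ell\Big(\frac{Lx}{L_0\alpha},z\Big).
$$

This scaling multiplies gradients by $\alpha$. By Lemma 8, the cost function is $L$-smooth, its initial gap is at most $4KL_0\alpha^2/L$, and its gradient variance is at most $62^2\alpha^2/p$. Lemma 9, applied to the correspondingly rescaled algorithm, gives error at least $\alpha^2/32$.

Let $\alpha^2$ be $\delta$ times the minimum in the theorem, where $\delta>0$ is a small absolute constant. Set $p=62^2\alpha^2/\sigma^2\le1$, so that the variance is at most $\sigma^2$. Then

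$$
K\alpha^2\le\alpha^2+8pBT\alpha^2\le(\delta+8\cdot62^2\delta^2)L\Delta .
$$

For small enough $\delta$, the gap is at most $\Delta$.

For bounded noise, use the modified minimum and set $p=62\alpha/\sigma\le1$. The noise has norm at most $62\alpha/p=\sigma$. Now $K\alpha^2\le(\delta+8\cdot62\,\delta^{3/2})L\Delta$, and the gap is again at most $\Delta$. ∎

Comparing Theorems 1 and 2 with Theorems 4 and 5 gives the optimal rates.

**Corollary 1.** *For every layout and every $f$, the optimal error with budget $T\ge2$ against an adaptive adversary is:*

- $\Theta\big(\sigma^2/(\mu^2BT)\big)$ *on strongly convex instances, if* $T\ge BL^2D^2/\sigma^2+\sigma^2/(B\mu^2D^2)$;
- $\Theta\big(\sigma\sqrt{L\Delta/(BT)}\big)$ *on non-convex instances of unrestricted dimension, if* $T\ge BL\Delta/\sigma^2+n^2\sigma^2/(B^3L\Delta)$.

Clusters help because a sample can reach shared memory before the adversary reacts to it. Without this, they do not improve the speedup.

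**Corollary 2.** *If a step that computes a gradient cannot also perform an event, then Corollary 1 holds with $n/(f+1)$ in place of $B$, for every layout.*

*Proof.* A rare answer now affects only the local state of one process. So Lemma 7 holds when the adversary treats each process as a cluster of its own, and the lower bounds follow as before.

For the upper bounds, run the algorithms for the singleton layout. All arrays are then local, so writing to them is not an event. ∎

## 8 Summary

Against an adaptive adversary, and for gradients of bounded variance, the optimal speedup of crash-tolerant SGD in the cluster-based model is $\Theta(B)$ for large budgets. The same quantity governs strongly convex functions and high-dimensional non-convex functions. Thus the speedup $n-f$ of [8] extends to an adaptive adversary exactly for the layouts with $B=\Omega(n-f)$. For every layout, independent copies of mini-batch SGD are optimal up to a constant factor.

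The tight lower bounds use rare, large noise. For bounded noise, Theorem 5 gives a weaker bound, and the optimal dependence on the layout remains open. The optimal non-convex rate in fixed dimension is also open. Finally, Algorithm 1 spends about $n^3T^4$ attempts per gradient, and it would be useful to attain speedup $\Omega(B)$ with a small overhead in shared-memory steps.

## A Additional Proofs

### A.1 The Base Methods

*Proof of Lemma 1.* Let $e_t=\mathbb E\|x_t-x^*\|^2$. Since $\eta_t\le1/L$, an exact gradient step multiplies the squared distance to $x^*$ by at most $1-\eta_t\mu$. Hence

$$
e_{t+1}\le(1-\eta_t\mu)e_t+\eta_t^2\sigma^2/b .
$$

With $u=t+2\kappa$, multiplying by $u(u-1)$ gives

$$
u(u-1)\,e_{t+1}\le(u-1)(u-2)\,e_t+\frac{4\sigma^2}{\mu^2b}.
$$

Summing over $t$ yields $T^2e_{T+1}\le4\kappa^2D^2+4T\sigma^2/(\mu^2b)$. ∎

*Proof of Lemma 2.* For $t\le T'$, smoothness and $\eta\le1/L$ give

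$$
\mathbb EQ(x_{t+1})\le\mathbb EQ(x_t)-\frac\eta2\,\mathbb E\|\nabla Q(x_t)\|^2+\frac{L\eta^2\sigma^2}{2b}.
$$

Let $G=\mathbb E\|\nabla Q(X)\|^2$. Summing over $t$ gives $G\le2\Delta/(\eta T')+L\eta\sigma^2/b$, which implies the first bound.

The second bound holds because $V$ is the norm of an average of at least $bT'$ independent stochastic gradients at $X$.

For the third, note that $\eta^2\sigma^2/b\le\Delta/(LT')$, and hence $\eta^2G\le3\Delta/(LT')$. By Cauchy–Schwarz over the $T'$ updates,

$$
\mathbb E\|X\|^2\le T'^2\eta^2(G+\sigma^2/b)\le4T'\Delta/L\le2T\Delta/L .\qquad∎
$$

### A.2 The Hard Instance

*Proof of Lemma 8.* The scalar functions have Lipschitz derivatives, and

$$
0\le\psi\le1,\quad0\le\psi'\le3,\quad0\le\Phi\le4,\quad0\le\Phi'\le\tfrac32,\quad\omega\ge0 .
$$

Moreover, $\psi=0$ on $(-\infty,1/2]$, $\psi=1$ on $[1,\infty)$, and $\Phi'\ge1$ on $[-1,1]$. The partial derivatives of $F$ are

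$$
\partial_kF(y)=-\psi(-y_k)-\psi(y_{k-1})\Phi'(y_k)-\psi'(y_k)\Phi(y_{k+1}), \tag{2}
$$

where the last term is absent for $k=K$. Thus $\|\nabla F\|\le15\sqrt K=R/10$. Each $\partial_kF$ is an $O(1)$-Lipschitz function of at most three consecutive coordinates, so $\nabla F$ is $O(1)$-Lipschitz.

Let $\lambda=\sqrt{1+\|x\|^2/R^2}$, and let $U$ be the matrix with columns $u_k$. The Jacobian of $\rho$ is $H=(I-\rho\rho^\top/R^2)/\lambda$, and $\|H\|\le1/\lambda\le1$. The maps $1/\lambda$ and $\rho\rho^\top/R^2$ are $1/R$-Lipschitz and $2/R$-Lipschitz, respectively. So $H$ is $3/R$-Lipschitz. Finally,

$$
\nabla Q(x)=HU\nabla F(y(x))+x/10. \tag{3}
$$

**Part 1.** By (3), the Lipschitz constant of $\nabla Q$ exceeds that of $\nabla F$ by at most $3/10+1/10$. Also, $Q(0)\le0$ and $Q\ge-4K$.

**Part 2.** The $k$-th summand of $h$ has zero gradient unless $y_{k-1}>1/2$ and $|y_l|<1/2$ for all $l\ge k$. At most one $k$ satisfies these conditions.

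The gradient of $\Sigma=\sum_{l\ge k}\chi(y_l)$ has norm $2\sqrt\Sigma$, and $\nabla\Theta_k=0$ unless $\Sigma<1/16$. Hence $\|\nabla\Theta_k\|\le16\cdot\frac32\cdot\frac12=12$. It follows that $\|\nabla h\|\le12\cdot4+3\cdot4+\frac32<62$. The claim follows since $\|HU\|\le1$.

**Part 3.** If $\lambda>2$, then $\|x\|>\sqrt3R$, and (3) gives $\|\nabla Q(x)\|\ge(\sqrt3-\frac12)R/10\ge1/4$.

Suppose that $\lambda\le2$, and let $k\ge1$ be the least index with $y_k<1$. Then $\psi(y_{k-1})=1$. All terms of (2) are nonpositive. The first equals $-1$ if $y_k\le-1$, and the second is at most $-1$ otherwise. So $\partial_kF\le-1$. By (3),

$$
\langle u_k,\nabla Q(x)\rangle=\frac{\partial_kF}{\lambda}+y_k\Big(\frac\lambda{10}-\frac{\langle y,\nabla F\rangle}{\lambda R^2}\Big).
$$

Since $|\langle y,\nabla F\rangle|\le R^2/10$ and $1\le\lambda\le2$, the factor multiplying $y_k$ lies in $[0,1/4]$. As $y_k<1$, the right-hand side is at most $-1/2+1/4=-1/4$.

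**Part 4.** Consider the open set of vectors $y$ with $|y_l|<1/4$ for all $l>j$. On this set, $\omega(y_l)=\psi(y_l)=\chi(y_l)=0$ for $l>j$. Thus the summands of $F$ and $h$ with $k\ge j+2$ vanish, and $\Theta_{j+1}=1$. Each $\Theta_k$ with $k\le j$ depends only on $y_1,\dots,y_j$.

Consequently, on this set $F_1$ depends only on $y_1,\dots,y_{j+1}$. In $F_0=F-h$ the summands with $k=j+1$ cancel, so $F_0$ depends only on $y_1,\dots,y_j$. Therefore $\ell(\cdot,z)$ and $\ell_j(\cdot,z)$ agree on the open set of $j$-safe points, and so do their gradients. ∎
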